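\documentclass[a4paper,10pt]{article}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{A stochastic iteration scheme for monotone operators\\ in separable reflexive Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeros of an everywhere defined maximal monotone operator in a separable reflexive Banach space can be found from unbiased noisy evaluations. It suffices that the noise has a locally bounded moment of some order greater than one. With probability one our estimates converge strongly to a zero when there is one, and tend to infinity when there is none. For independent samples of a random monotone map, moments at each single point are enough. As an application, all convex risks on a separable Banach space which attain their minimum, with continuous losses in a given Orlicz space $L^\Phi$, admit strongly convergent estimators of a minimizer if and only if the space is reflexive and $\Phi$ is superlinear.
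\end{abstract}

\bigskip

\section{Introduction}

This note is about finding a zero of a monotone operator whose values can only be observed with random errors. We give a scheme which works in every separable reflexive Banach space. The operator is assumed to be maximal monotone and everywhere defined, and the observations to be unbiased. Beyond this it suffices that the errors have a locally bounded moment of some order greater than one. The order and the bounds need not be known, and both the operator and the moments may be unbounded on a ball. Almost surely the estimates converge strongly to a zero, or tend to infinity if there is none.

If the observations come from independent, identically distributed monotone maps, then the local bounds we need follow from integrability at each point. For continuous convex losses this leads to an exact answer. In a separable space a minimizer of the risk, assumed to exist, can always be estimated if and only if the space is reflexive and the losses satisfy a prescribed Orlicz condition stronger than integrability.

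For exact evaluations in a Hilbert space the alternative between strong convergence and divergence to infinity was proved by Nevanlinna [14], who built on Perov and Yurgelas [15] and on the local boundedness theorem of Rockafellar [17]. The problem with noise goes back to Robbins and Monro [16], and is usually studied under a global condition on the variance; see [1] for a discussion. In finite dimensions arbitrary growth can be handled by truncation, as in Chen and Zhu [5], or by clipping, as in Mai and Johansson [12]. In Hilbert spaces Bianchi [3] obtains weak convergence of averages by using the resolvents of the samples. Kassing, Weissmann and D\"oring [11] obtain strong convergence to the minimum norm solution for Lipschitz gradients, with the variance bounded by an affine function of the objective. In Banach spaces the convergence theorems need conditions on the law of the noise or on the geometry, see Karandikar and Rao [10]. Indeed, in some reflexive spaces even the law of large numbers fails for bounded independent errors [2]. Our proof applies the law of large numbers to scalars only.

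The ingredients of the scheme are old: Minty's inequalities [13], outer approximation by half-spaces as in Haugazeau [8] and Solodov and Svaiter [19], trimmed means, and the regularization path. As in [14] and [15], an inner loop must stop because otherwise the values of the operator would blow up along a convergent sequence. The additional point is that the path is compact when a zero exists. A scheme which stays close to it therefore meets only uniformly bounded moments.

The result is qualitative. We give no rate, the batches are large, and each step minimizes the norm over a ball cut by finitely many half-spaces. The theorem in [14] also recovers the element of minimum norm in $\overline{R(A)}$. We show at the end that this cannot be done under our assumptions on the noise.

\bigskip

\section{Iteration scheme}

Let $X$ be a real separable reflexive Banach space. We write $|\cdot|$ for the norms of $X$ and $X^*$, and $B(v,\rho)$ for a closed ball. We assume that the norm of $X$ is smooth and strictly convex, and that
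\begin{equation}\label{KK}
u_n\rightharpoonup u \ \text{ and } \ |u_n|\to|u| \quad\text{imply}\quad u_n\to u .
\end{equation}
This holds in Hilbert spaces and in $L^r$ for $1<r<\infty$, and it can always be arranged by passing to an equivalent norm [7]. The duality map $J:X\to X^*$ is defined by $\la Jx,x\ra=|x|^2=|Jx|^2$. Let $A$ be a possibly multivalued maximal monotone operator from $X$ to $X^*$ with $D(A)=X$. By [17], $A$ is locally bounded.

At time $n$ we choose a point $x_n\in X$ and observe a random vector $y_n\in X^*$. The conditional law of $y_n$, given the past, belongs to a set $\Q(x_n)$ of Borel probability measures on $X^*$. Within this set it may depend on the past in any measurable way. Neither $A$ nor the sets $\Q(x)$ are known to us.

A Young function is a convex increasing function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$, not identically zero. It is superlinear if $\Phi(t)/t\to\infty$ as $t\to\infty$. We fix a superlinear $\Phi$ and assume the following.

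\smallskip
(A1) For every $Q\in\Q(x)$ there is $a\in Ax$ such that $\int\la y,h\ra\,dQ(y)=\la a,h\ra$ for all $h\in X$. We call $a$ the mean of $Q$.

\smallskip
(A2) For every point there are an open neighbourhood $U$ and a constant $M\ge1$ such that
$$
\int\Phi\big(|\la y,h\ra|/M\big)\,dQ(y)\le1\quad\text{for } x\in U,\ Q\in\Q(x),\ |h|\le1 .
$$

(A3) For every point and every $\delta>0$ there are an open neighbourhood $U$ and a constant $L$ such that $Q(|y|>L)\le\delta$ for $x\in U$, $Q\in\Q(x)$.

\smallskip
No moment of the norm $|y|$ is required. If $\int|y-a|^r\,dQ$ is locally bounded in $x$ for some $r>1$, then (A2) and (A3) hold with $\Phi(t)=t\log(1+t)$. So one scheme serves all $r>1$.

\medskip
Choose a dense sequence $\{z_j\}$ in $X$ and numbers $T_k\ge1$ such that $\Phi(t)\ge k^5t$ for $t\ge T_k/k$. Put
\begin{equation}
m_k=\lceil k^{10}T_k^2\rceil,\qquad \delta_\mu=\frac1{\mu^3T_\mu}.
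\end{equation}
Observations are taken in batches, numbered $k=1,2,\dots$ throughout the whole computation. The $k$th batch consists of $m_k$ observations at one point. Its {\it trimmed mean at level $\mu$} is obtained by replacing the $\lfloor\delta_\mu m_k\rfloor$ observations of largest norm by zero and then averaging. Ties are always broken by order of appearance.

A {\it cutting step} with parameter $s\in[0,1]$ and level $\mu$ acts on a nonempty closed convex set $K$. Let $u$ be the element of $K$ with minimum norm. For $j=1,\dots,\mu$ put
\begin{equation}
h_j=\frac{z_j-u}{1+|z_j-u|},\qquad u_j=u+\frac1\mu h_j,\qquad g_j=s\hat y_j+(1-s)Ju_j ,
\end{equation}
where $\hat y_j$ is the trimmed mean at level $\mu$ of a new batch taken at $u_j$. If
\begin{equation}\label{test}
\la g_j,h_j\ra\ge-2/\mu\quad\text{for } j=1,\dots,\mu,
\end{equation}
we say that $u$ {\it passes}, and $K$ is not changed. Otherwise $K$ is replaced by the set of those $v\in K$ which satisfy
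\begin{equation}\label{cut}
\la g_j,u_j-v\ra\ge-1/\mu^2\quad\text{for } j=1,\dots,\mu .
\end{equation}

The algorithm starts with $\mu=1$.

\smallskip
{\bf Step 1} Set $v_0=0$ and $i=1$.

\smallskip
{\bf Step 2} Set $s=i/\mu$ and try the radii $\rho=1/\mu,\,2/\mu,\dots,1$ in turn. For each of them start from $K=B(v_{i-1},\rho)$ and make cutting steps until $K$ is empty or $u$ passes. As soon as a point $u$ with $|u-v_{i-1}|<\rho$ passes, set $v_i=u$ and try no more radii. If $v_i$ was found and $i<\mu$, increase $i$ by $1$ and repeat Step 2. Otherwise go to Step 3.

\smallskip
{\bf Step 3} Let $\hat p_\mu$ be the vector of largest norm among the $v_0,v_1,\dots$ found at this level. Pass to level $\mu+1$ and return to Step 1.

\bigskip
{\bf Theorem 1} \ {\it Let $X$ be a separable reflexive Banach space, normed as above, and let $A$ be maximal monotone with $D(A)=X$. Assume (A1)--(A3) with a superlinear $\Phi$. Then, almost surely, every level is completed after finitely many observations and the following holds. If $A^{-1}0\ne\emptyset$, then $\hat p_\mu$ converges strongly to the element $p$ of minimum norm in $A^{-1}0$. If $A^{-1}0=\emptyset$, then $|\hat p_\mu|\to\infty$.}

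\bigskip
Here it is the estimates that converge, while the observation points return to the vicinity of the origin at every level. In the following variant the observation points themselves converge, but the limit need not have minimum norm. List the balls $B(z_i,1/l)$, $i,l\ge1$, so that each occurs infinitely often. Start with $\mu=1$ and with the first ball as $K$, and make cutting steps with $s=1$. Whenever $u$ passes, increase $\mu$ by $1$ and keep $K$. Whenever $K$ becomes empty, increase $\mu$ by $1$ and {\it restart} with the next ball as $K$.

\bigskip
{\bf Theorem 2} \ {\it Under the assumptions of Theorem 1 the variant behaves almost surely as follows. If $A^{-1}0\ne\emptyset$, there are finitely many restarts and $x_n$ converges strongly to a zero of $A$. If $A^{-1}0=\emptyset$, there are infinitely many restarts.}

\bigskip
In many applications $y_n=a(x_n,\xi_n)$, where the $\xi_n$ are independent with a common law $P$ on a measurable space $\Xi$ and each map $a(\cdot,\xi)$ is monotone. Then the theorem of Rockafellar has a stochastic counterpart. We write $L^\Phi(P)$ for the Orlicz space with norm $\|Y\|_\Phi=\inf\{M>0:\E\,\Phi(|Y|/M)\le1\}$.

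\bigskip
{\bf Theorem 3} \ {\it Let $X$ and $\Phi$ be as in Theorem 1. Let $a:X\times\Xi\to X^*$ be jointly measurable and monotone in the first variable, and assume that $\la a(x,\cdot),h\ra\in L^\Phi(P)$ for all $x,h\in X$. Let $\Q(x)$ consist of the law of $a(x,\xi)$. Then (A1)--(A3) hold, with $A$ the maximal monotone extension of the mean of $a$.}

\bigskip
By a {\it loss} we mean a function $f:X\times\Xi\to\R$ which is convex and continuous in $x$ and measurable in $\xi$. Call $P$ {\it admissible} if $f(x,\cdot)\in L^\Phi(P)$ for every $x$ and the risk $F(x)=\E f(x,\xi)$ attains its minimum. An {\it estimator} is a sequence $\hat x_n$ of measurable functions of $\xi_1,\dots,\xi_n$ and possibly of an independent random variable. It may depend on $f$ and $\Phi$ but not on $P$.

\bigskip
{\bf Theorem 4} \ {\it Let $X\ne\{0\}$ be any real separable Banach space and $\Phi$ any Young function. The following are equivalent.

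(i) $X$ is reflexive and $\Phi$ is superlinear.

(ii) For every loss there is an estimator which, for every admissible $P$, almost surely converges strongly to a minimizer of $F$.

(iii) For every loss there is an estimator with the following property. For every admissible $P$ there is a possibly random minimizer $q$ of $F$ such that $\la\phi,\hat x_n-q\ra\to0$ in probability for all $\phi\in X^*$.}

\bigskip
When the samples are not monotone, moments at each point cannot replace the local bound in (A2), even in the plane.

\bigskip
{\bf Theorem 5} \ {\it Let $X=\R^2$. Consider the problems in which $A=\partial F$ for a convex Lipschitz function $F$ attaining its minimum, each $\Q(x)$ consists of one law carried by at most two points, and (A1) and (A3) hold. No sequential procedure, randomized or not, gives estimates which converge in probability to a zero of $A$ in all these problems.}

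\bigskip

\section{Proof of Theorems 1 and 2}

Put $A_s=sA+(1-s)J$ for $0\le s\le1$. By [18] each $A_s$ is maximal monotone, and it is surjective if $s<1$. Since $J$ is strictly monotone, $A_s$ has exactly one zero $p_s$ for $s<1$, and $p_0=0$. If $A^{-1}0\ne\emptyset$ we also put $p_1=p$. Theorem 1 rests on two facts: every run of cutting steps is finite, and for large $\mu$ the points $v_i$ follow the path $p_s$.

All quantities in the schemes are Borel functions of the observations. Indeed, by weak compactness, the condition that $K$ meets the intersection of two fixed balls is a closed condition on the data defining $K$. Hence the minimum of the norm over $K\cap B$ is a Borel function of these data for each ball $B$, and $u\in B$ exactly when this minimum equals the minimum over $K$.

In both schemes infinitely many batches are taken, at least one at each level reached. So the $k$th batch has level $\mu\le k$. For a batch taken at $x$ let $\hat y$ be its trimmed mean, and let $\bar a$ be the average of the conditional means of its observations. Since $Ax$ is convex, $\bar a\in Ax$. All the probability theory we need is in the following lemma.

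\bigskip
{\bf Lemma 1} \ {\it (a) Let the inequality in (A2) hold on an open set $U$ with one constant $M$. Let $h^k$, with $|h^k|\le1$, be determined by the observations preceding the $k$th batch. Then almost surely there is $\mu_0$ such that
\begin{equation}\label{acc}
|\la\hat y-\bar a,h^k\ra|\le1/\mu^2
\end{equation}
whenever the $k$th batch is taken in $U$ at a level $\mu\ge\mu_0$.

(b) Almost surely, $\hat y$ is bounded along every sequence of batches which have the same level and whose points converge.}

\bigskip
{\it Proof.} Index the observations of the $k$th batch by $i=1,\dots,m_k$, and let $\E_i$ be the conditional expectation just before the $i$th of them. Suppose that $Z_i$ are adapted real variables such that, for all $k\ge M$,
$$
\E_i\,|Z_i|1_{\{|Z_i|>T_k\}}\le Mk^{-5}.
$$
Let $D_k=m_k^{-1}\sum_i(Z_i-\E_iZ_i)$. Splitting $Z_i$ according to whether $|Z_i|\le T_k$, and using the orthogonality of martingale differences for the bounded part, we get
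$$
\E|D_k|\le T_km_k^{-1/2}+2Mk^{-5}\le3Mk^{-5}.
$$
By Markov's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{lln}
|D_k|\le k^{-3}\quad\text{for all large } k .
\end{equation}

(a) Let $Y_i=\la y_i,h^k\ra$ if the batch is taken in $U$, and $Y_i=0$ otherwise. If $l\ge M$ and $|Y_i|>T_l$, then $|Y_i|/M\ge T_l/l$, so $|Y_i|\le Ml^{-5}\Phi(|Y_i|/M)$. Thus
$$
\E_i\,|Y_i|1_{\{|Y_i|>T_l\}}\le Ml^{-5}\quad\text{for } l\ge M .
$$
Hence \eqref{lln} applies both to $Y_i$ and to $Y_i'=|Y_i|1_{\{|Y_i|>T_\mu\}}$. Let $\mu$, and therefore $k$, be large. The untrimmed average of the $Y_i$ differs from $\la\bar a,h^k\ra$ by at most $k^{-3}$. Trimming changes it by at most
$$
\delta_\mu T_\mu+\frac1{m_k}\sum_iY_i'\le\mu^{-3}+M\mu^{-5}+k^{-3}.
$$
The total is at most $4\mu^{-3}\le\mu^{-2}$.

(b) Consider the triples $(U,L,\delta)$ for which the inequality in (A3) holds, with $U$ in a countable base of $X$ and $L,\delta$ rational. For each of them apply \eqref{lln} to the indicator of the event that the batch is taken in $U$ and $|y_i|>L$. We find that almost surely, for every triple and all large $k$, a batch in $U$ contains at most $(\delta+k^{-3})m_k$ observations of norm greater than $L$. Given a sequence of batches at level $\mu$ whose points converge, choose a triple with $\delta<\delta_\mu$ and with $U$ containing the limit. In the late batches of the sequence all observations of norm greater than $L$ are trimmed, so $|\hat y|\le L$. \hfill$\Box$

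\bigskip
We can now prove the first fact. Suppose that, with fixed $s$ and $\mu$, the cutting steps go on forever, no point passes and $K$ never becomes empty. The sets $K$ decrease and are weakly compact, so their intersection is nonempty. Let $q$ be its element of minimum norm. The successive points $u$ satisfy $|u|\le|q|$, and their weak cluster points lie in the intersection. By strict convexity and \eqref{KK},
\begin{equation}\label{nested}
u\to q\quad\text{strongly}.
\end{equation}
For each $j\le\mu$ the points $u_j$ then converge too, and by Lemma 1(b) the vectors $g_j$ remain bounded. At each step \eqref{test} fails for some $j$, which means that $\la g_j,u_j-u\ra<-2/\mu^2$. The next point $u'$ satisfies \eqref{cut}, and so
$$
\la g_j,u-u'\ra>1/\mu^2 .
$$
This contradicts $|u-u'|\to0$. Hence almost surely every run of cutting steps is finite, and $\mu\to\infty$ in both schemes.

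Next we record what an accurate cutting step gives. Fix $w_j\in Az_j$ and put $w_j(s)=sw_j+(1-s)Jz_j$. For the batch at $u_j$ put $b_j=s\bar a+(1-s)Ju_j\in A_su_j$. If $0\in A_sq$, then $\la b_j,u_j-q\ra\ge0$. Therefore
\begin{equation}\label{valid}
\text{$v=q$ satisfies \eqref{cut}, if $0\in A_sq$ and \eqref{acc} holds in the directions $u_j-q$.}
\end{equation}
Suppose instead that \eqref{acc} holds in the directions $h_j$ and that $u$ passes. Then $\la b_j,h_j\ra\ge-3/\mu$. Unless $h_j=0$, the vector $z_j-u_j$ is a positive multiple of $h_j$. So monotonicity gives $\la w_j(s),h_j\ra\ge\la b_j,h_j\ra$, and
\begin{equation}\label{minty}
\la w_j(s),z_j-u\ra\ge-\frac3\mu\,(1+|z_j-u|)\quad\text{for } j=1,\dots,\mu .
\end{equation}
To use these inequalities we need two deterministic lemmas. The first is a form of Minty's lemma.

\bigskip
{\bf Lemma 2} \ {\it Let $G$ be maximal monotone with $D(G)=X$, and let $c_j\in Gz_j$. If $\la c_j,z_j-q\ra\ge0$ for all $j$, then $0\in Gq$.}

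\bigskip
{\it Proof.} Let $w\in Gz$ and take points $z_j$ converging to $(z+q)/2$. Since $G$ is locally bounded, a subsequence of the corresponding $c_j$ converges weakly to some $c$. Passing to the limit in $\la c_j,z_j-q\ra\ge0$ and $\la w-c_j,z-z_j\ra\ge0$ gives $\la w,z-q\ra\ge\la c,z-q\ra\ge0$. By maximality $0\in Gq$. \hfill$\Box$

\bigskip
{\bf Lemma 3} \ {\it (a) If $A^{-1}0\ne\emptyset$, then $|p_s|\le|p|$, with equality only if $p_s=p$. If $A^{-1}0=\emptyset$, then $|p_s|\to\infty$ as $s\to1$.

(b) Let $\sigma\le1$ be such that $p_\sigma$ is defined. Then $s\mapsto p_s$ is continuous on $[0,\sigma]$. Moreover, given $\eta>0$, the following holds for all large $\mu$: if $s\le\sigma$, $|u|\le|p_s|$ and $u$ satisfies \eqref{minty}, then $|u-p_s|<\eta$.}

\bigskip
{\it Proof.} If $p$ exists and $0<s<1$, monotonicity of $A$ gives $|p_s|^2\le\la Jp_s,p\ra$. So $|p_s|\le|p|$. In case of equality $|p_s+p|=2|p|$, and hence $p_s=p$. The cases $s=0$ and $s=1$ are trivial.

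Let $s_l\to s$ and $\mu_l\to\infty$, and let $u^l$ be a bounded sequence satisfying \eqref{minty} with $s_l$ and $\mu_l$. Since $w_j(s_l)\to w_j(s)$ in norm, Lemma 2 shows that every weak cluster point of $u^l$ is a zero of $A_s$. The points $p_{s_l}$ satisfy \eqref{minty} by monotonicity. Taking $s=1$ we obtain the second part of (a).

For (b) we first check that
\begin{equation}\label{usc}
\limsup_{t\to s}|p_t|\le|p_s| .
\end{equation}
For $s=1$ this follows from (a). For $s<1$ let $w\in Ap_s$ satisfy $sw+(1-s)Jp_s=0$. Then $tw+(1-t)Jp_s=(t-s)(w-Jp_s)$. We subtract this from the corresponding equation for $p_t$ and pair the result with $p_t-p_s$. Since $A$ is monotone and $\la Jx-Jx',x-x'\ra\ge(|x|-|x'|)^2$, we get
$$
(1-t)\,(|p_t|-|p_s|)^2\le|t-s|\,|w-Jp_s|\,(|p_t|+|p_s|),
$$
which implies \eqref{usc}.

Now let $s_l\le\sigma$ and $|u^l|\le|p_{s_l}|$ in the sequence above. By \eqref{usc} it is bounded, and its weak cluster points are zeros of $A_s$ of norm at most $|p_s|$. So they equal $p_s$, and $u^l\to p_s$ by \eqref{KK}. The choice $u^l=p_{s_l}$ proves the continuity. Consequently $|u^l-p_{s_l}|\to0$ for every such sequence. As $[0,\sigma]$ is compact, this proves the last assertion. \hfill$\Box$

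\bigskip
We come to the second fact. Fix $\sigma$ such that $p_\sigma$ is defined. We claim that almost surely, for large $\mu$, all $v_i$ with $i\le\sigma\mu$ are found, and that
\begin{equation}\label{track}
\max_{i\le\sigma\mu}|v_i-p_{i/\mu}|\to0\quad\text{as }\mu\to\infty .
\end{equation}
The set $\Gamma=\{p_s:0\le s\le\sigma\}$ is compact. Hence for some $\eta_0\in(0,1]$ the inequality in (A2) holds with one constant on the open $\eta_0$-neighbourhood $U$ of $\Gamma$. We apply Lemma 1(a) to $U$ twice. For the batch at $u_j$ we take first the direction $h_j$, and then the direction $u_j-p_s$, replaced by $0$ if $s>\sigma$ or $|u_j-p_s|>1$. The scheme does not know the second direction, but it is determined before the batch is taken. Fix an outcome for which both conclusions hold and all runs of cutting steps are finite.

Let $0<\eta\le\eta_0/7$. Take $\mu\ge1/\eta$ so large that both conclusions of Lemma 1(a) and that of Lemma 3(b) apply, and that $|p_s-p_t|<\eta$ whenever $s,t\le\sigma$ and $|s-t|\le1/\mu$. We show by induction that $|v_i-p_{i/\mu}|<\eta$ for $i\le\sigma\mu$. This is true for $i=0$. Assume it for $i-1$ and put $s=i/\mu$, so that $|v_{i-1}-p_s|<2\eta$.

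As long as $\rho\le4\eta$, all batches are taken at a distance less than $7\eta$ from $p_s$, and hence in $U$. By \eqref{valid}, $p_s$ belongs to all the half-spaces used, and every point which passes satisfies \eqref{minty}. Suppose that $v_i=u$ is found with such a radius. Then $u$ is interior to the ball, so it is a local minimizer of the norm on the intersection of the half-spaces. By convexity it is a global one. Thus $|u|\le|p_s|$, and Lemma 3(b) gives $|v_i-p_s|<\eta$.

It remains to see that $v_i$ is found with a radius $\rho\le4\eta$. One of the radii lies in $[3\eta,4\eta]$. If it is reached, then $p_s$ belongs to the initial ball and is never cut off. So $K$ does not become empty, and some $u$ with $|u|\le|p_s|$ passes. By Lemma 3(b), $|u-p_s|<\eta$. Hence $|u-v_{i-1}|<3\eta\le\rho$ and $u$ is accepted. This proves \eqref{track}.

If $A^{-1}0=\emptyset$, then \eqref{track} gives $\liminf|\hat p_\mu|\ge|p_\sigma|$ for every rational $\sigma<1$, and $|\hat p_\mu|\to\infty$ by Lemma 3(a). If $A^{-1}0\ne\emptyset$ we take $\sigma=1$. Then $|\hat p_\mu-p_{s_\mu}|\to0$ for suitable $s_\mu\in[0,1]$, and $|\hat p_\mu|\ge|v_\mu|\to|p|$. Every cluster point $s$ of $\{s_\mu\}$ therefore has $|p_s|\ge|p|$, so $p_s=p$ by Lemma 3(a). Hence $\hat p_\mu\to p$, and Theorem 1 is proved.

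\medskip
Consider now the variant. Cover $X$ by countably many open sets as in (A2), and apply Lemma 1(a) to each of them with the directions $h_j$. Suppose that there are finitely many restarts. After the last one the sets $K$ decrease, so the points $u$ converge to some $q$, as in \eqref{nested}. Since $\mu\to\infty$, also $x_n\to q$, and infinitely many points pass. The late batches lie in one set of the cover, so the late passing points satisfy \eqref{minty} with $s=1$. By Lemma 2, $0\in Aq$.

Suppose, conversely, that the zero $p$ exists. Choose a neighbourhood $U\subset B(p,1)$ of $p$ as in (A2), and a ball $B$ of the list which contains $p$ and has positive distance from $X\setminus U$. By Lemma 1(a) and \eqref{valid}, almost surely no cutting step at a sufficiently high level with $K\subset B$ removes $p$. If there were infinitely many restarts, one of them would begin with $K=B$ at such a level, and it would be the last. This contradiction completes the proof of Theorem 2.

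\bigskip

\section{Proof of Theorem 3}

By the closed graph theorem, for each $x$ the map $h\mapsto\la a(x,\cdot),h\ra$ is bounded from $X$ into $L^\Phi(P)$, say with norm $C_x$. Since $L^\Phi(P)$ embeds continuously in $L^1(P)$, the mean of $a(x,\xi)$ exists in $X^*$. It is a monotone function of $x$. Its maximal monotone extension $A$ is unique, by Lemma 2 applied to the operators $A-w$, $w\in X^*$. This gives (A1).

If (A3) failed at $x_0$, there would be $\delta>0$ and points $x^l\to x_0$ with $P(|a(x^l,\xi)|>l)>\delta$. But each $a(\cdot,\xi)$ is locally bounded [17], so these probabilities tend to zero by dominated convergence.

For (A2) we adapt the proof of local boundedness given by Borwein and Fitzpatrick [4]. The supremum has to be taken outside the Orlicz norm, because $|a(x,\cdot)|$ need not be integrable. Fix $x_0$ and put
$$
\psi(v)=\sup_{|x-x_0|\le1}\big\|\la a(x,\cdot),v-x\ra^+\big\|_\Phi .
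$$
This is a supremum of continuous convex functions of $v$. By monotonicity, $\la a(x,\xi),v-x\ra\le\la a(v,\xi),v-x\ra$, and so $\psi(v)\le C_v(|v-x_0|+1)<\infty$. A finite lower semicontinuous convex function on a Banach space is continuous. Hence $\psi\le C$ on $B(x_0,2\rho)$ for some $C$ and some $\rho\in(0,1]$. For $|x-x_0|\le\rho$ and $|h|\le1$ we take $v=x\pm\rho h$ and obtain
$$
\|\la a(x,\cdot),h\ra\|_\Phi\le2C/\rho .
$$
This is (A2).

\bigskip

\section{Proof of Theorem 4}

Assume (i), and renorm $X$ as in Section 2. The set $\partial f(x,\xi)$ is nonempty, convex and weakly compact. It meets a ball $B(y,r)$ of $X^*$ exactly when the directional derivatives satisfy $f'(x,\xi;h)\ge\la y,h\ra-r|h|$ for all $h$ in a countable dense set. This is a measurable condition on $(x,\xi)$, and $X^*$ is separable. So the selection theorem of Kuratowski and Ryll-Nardzewski gives a jointly measurable $a(x,\xi)\in\partial f(x,\xi)$. Since
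$$
f(x,\xi)-f(x-h,\xi)\le\la a(x,\xi),h\ra\le f(x+h,\xi)-f(x,\xi),
$$
Theorem 3 applies for every admissible $P$, and the mean of $a(x,\xi)$ is a subgradient of $F$ at $x$. In particular $F$ is lower semicontinuous, $\partial F$ is maximal monotone and $A=\partial F$. Let $\hat x_n$ be the last $\hat p_\mu$ computed from the first $n$ observations, or $0$ if there is none. Theorem 1 gives (ii). Clearly (ii) implies (iii).

To deduce (i) from (iii) we use small changes of the law, as Dembo and Peres [6] do for tests about a mean. Suppose that (i) fails. Below we give a loss, a functional $\phi$ and a way of constructing admissible laws $P_1,P_2,\dots$ with three properties.

\smallskip
(1) All minimizers for $P_k$ have $\la\phi,x\ra=t_k$, where $|t_{k+1}-t_k|\ge1$.

(2) Given $P_k$, the law $P_{k+1}$ can be taken arbitrarily close to it in total variation.

(3) If the $P_k$ converge in total variation, the limit $P_\infty$ is admissible.

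\smallskip
\noindent
Let $\hat x_n$ be an estimator as in (iii). Having $P_k$, choose $n_k>n_{k-1}$ such that the event $E_k=\{|\la\phi,\hat x_{n_k}\ra-t_k|<1/4\}$ has probability at least $0.9$ under $P_k$. Then choose $P_{k+1}$ within $2^{-k}/(10n_k)$ of $P_k$. The limit $P_\infty$ lies within $1/(10n_k)$ of $P_k$, so under $P_\infty$ every $E_k$ has probability at least $0.8$. Thus $\la\phi,\hat x_n\ra$ is not Cauchy in probability under $P_\infty$, contrary to (iii).

Suppose first that $\Phi$ is not superlinear, so that $L^\Phi=L^1$. Take any $\phi\ne0$, $\Xi=\R$ and
$$
f(x,\xi)=(|\la\phi,x\ra|-1)^++\xi\la\phi,x\ra .
$$
Put $d_k=(-1/2)^k$. Let $P_1$ have mass $3/4$ at $0$ and $1/4$ at $-2$. Obtain $P_{k+1}$ from $P_k$ by moving a small mass $\gamma_k$ from $0$ to the point $(d_{k+1}-d_k)/\gamma_k$. Then $P_k$ has mean $d_k$, so (1) holds with $t_k=(-1)^{k+1}$, and (2) is clear. Since $\sum|d_{k+1}-d_k|<\infty$, the law $P_\infty$ has a finite first moment and mean $0$. This gives (3).

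Suppose next that $X$ is not reflexive. By a theorem of James [9] there are bounded sequences $\{e_n\}_{n\ge0}$ in $X$ and $\{\phi_m\}_{m\ge0}$ in $X^*$ such that $\la\phi_m,e_n\ra=1$ for $m\le n$ and $\la\phi_m,e_n\ra=0$ for $m>n$. For $c\in\ell^1$ put $Sc=\sum c_ne_n$, and let $\psi_n=\phi_n-\phi_{n+1}$. Then
\begin{equation}\label{tails}
\la\phi_m,Sc\ra=\sum_{n\ge m}c_n,\qquad\la\psi_n,Sc\ra=c_n .
\end{equation}
Partition the positive integers into infinite sets $N_1,N_2,\dots$. Let $C$ consist of the vectors $Sc$ for which all $c_n\ge0$, $c_0\le1$ and
$$
\sum_{n\in N_k}c_n=2^{-k}c_0\ \ (k\text{ even}),\qquad\sum_{n\in N_k}c_n=2^{-k}(1-c_0)\ \ (k\text{ odd}).
$$
The set $C$ is convex. It is also closed. Indeed, if a sequence in $C$ converges, then the tails in \eqref{tails} converge uniformly in $m$. So the coefficients converge one by one and have uniformly small tails. Being nonnegative, they converge in $\ell^1$.

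Take $\phi=\psi_0$, $\Xi=\{0,1,2,\dots\}$ and
$$
f(x,0)=\operatorname{dist}(x,C),\qquad f(x,n)=|\la\psi_n,x\ra|\quad(n\ge1).
$$
Each $f(x,\cdot)$ is bounded. If $P$ charges $0$, then $F\ge0$ vanishes exactly at those $Sc\in C$ for which $c_n=0$ whenever $n\ge1$ is charged by $P$. The support of $P_k$ will consist of $0$, all of $N_k$, and finite subsets of $N_1,\dots,N_{k-1}$. Then $F$ has zeros, and all of them have $c_0=0$ if $k$ is even and $c_0=1$ if $k$ is odd. This is (1). Start with any such $P_1$, and obtain $P_{k+1}$ by spreading the mass of a remote tail of $N_k$ over all of $N_{k+1}$. This gives (2). The limit law charges $0$ and only finitely many points of each $N_k$, so its risk has zeros. Thus (3) holds and the proof is complete.

\bigskip

\section{Proof of Theorem 5}

Write $x=(\alpha,\beta)$. We shall choose nondegenerate compact intervals $I_k$, with middle thirds $I_k'$, such that $I_{k+1}\subset I_k'$. Put $S_k=\R\times I_k$, $R_k=[-1,1]\times I_k'$ and
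$$
G_k(x)=\max_{i\le k}\varepsilon_i\operatorname{dist}(x,R_i),\qquad
F_k(x)=\max\{G_k(x),\ \varepsilon_k'|\alpha-(-1)^k|\}.
$$
Outside $S_k$ the function $G_k$ is bounded below by a positive multiple of $1+|x|$. Starting from $\varepsilon_1=1$, we can therefore take $\varepsilon_k',\varepsilon_{k+1}\in(0,1]$ so small that $F_k=G_k=G_{k+1}$ outside $S_k$. Then $G=\sup G_k$ and all $F_i$ with $i\ge k$ agree on the open set $\R^2\setminus S_k$. All these functions are convex and $1$-Lipschitz. The minimizers of $F_k$ form the set $\{(-1)^k\}\times I_k'$, and $G$ attains its minimum on $\bigcap R_k$. Let $b_k(x)$ be the subgradient of $F_k$ at $x$ with minimum norm.

Suppose that a procedure converges in all the problems of the theorem. We construct laws $Q_x^k$ with mean in $\partial F_k(x)$ such that, for $x\in S_k$, the observation is exactly $b_k(x)$. For $k=1$ we observe $b_1(x)$ everywhere. Having $Q^k$, choose $n_k>n_{k-1}$ so that, with probability at least $0.9$, the estimate after $n_k$ observations has first coordinate within $1/4$ of $(-1)^k$. Among $10n_k$ disjoint subintervals of $I_k'$ choose $I_{k+1}$ so that the first $n_k$ observation points meet $S_{k+1}$ with probability at most $0.1$. Put $\gamma_k=1/(10n_k)$.

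Outside $S_k$ let $Q^{k+1}_x=Q^k_x$. On $S_{k+1}$ we observe $b_{k+1}(x)$. On $S_k\setminus S_{k+1}$ we observe
$$
b_k(x)\ \text{ with probability } 1-\gamma_k,\qquad
b_k(x)+\frac{b_{k+1}(x)-b_k(x)}{\gamma_k}\ \text{ with probability }\gamma_k .
$$
Off the line $\bigcap S_k$ the laws $Q_x^k$ are eventually equal to a law $Q_x$ with mean in $\partial G(x)$. On that line let $Q_x$ be concentrated at the subgradient of $G$ with minimum norm. For each $k$, all the laws constructed give probability at most $\gamma_k$ to $\{|y|>1+2/\gamma_k\}$, so (A3) holds. Hence the limit problem is one of those considered.

We can couple the runs of the procedure for $Q^k$ and for $Q$ so that their first $n_k$ observations agree, unless $S_{k+1}$ is visited or one of the rare values on $S_k\setminus S_{k+1}$ occurs. These exceptions have total probability at most $0.2$. So in the limit problem, for every $k$, the estimate at time $n_k$ has first coordinate within $1/4$ of $(-1)^k$ with probability at least $0.7$. The estimates do not converge in probability, and Theorem 5 is proved.

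\bigskip
{\bf Remark} \ The same coupling shows that under (A1)--(A3) the element $a^0$ of minimum norm in $\overline{R(A)}$ has no consistent estimator, even for $X=\R$. In the $k$th problem let the observations have mean $-1$ for $x\le r_k$ and be equal to $-1/2$ for $x>r_k$, so that $a^0=-1/2$. The first problem has no noise. Choose $n_k>n_{k-1}$ so that the estimate at time $n_k$ is within $1/4$ of $-1/2$ with probability at least $0.9$. Choose $r_{k+1}>r_k+1$ so that the first $n_k$ observation points stay below $r_{k+1}$ with probability at least $0.9$. On $(r_k,r_{k+1}]$ change the mean to $-1$ by adding a value of probability $1/(10n_k)$. In the limit problem the observations are locally bounded and $a^0=-1$. Yet at every time $n_k$ the estimate is within $1/4$ of $-1/2$ with probability at least $0.7$.

\bigskip
\bigskip

{\bf References}

\bigskip

[1] A. Alacaoglu, Y. Malitsky and S.J. Wright: Towards weaker variance assumptions for stochastic optimization. arXiv:2504.09951 (2025)

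\smallskip
[2] A. Beck: A convexity condition in Banach spaces and the strong law of large numbers. Proc. Amer. Math. Soc. {\bf 13}, 329-334 (1962)

\smallskip
[3] P. Bianchi: Ergodic convergence of a stochastic proximal point algorithm. SIAM J. Optim. {\bf 26}, 2235-2260 (2016)

\smallskip
[4] J. Borwein and S. Fitzpatrick: Local boundedness of monotone operators under minimal hypotheses. Bull. Austral. Math. Soc. {\bf 39}, 439-441 (1989)

\smallskip
[5] H.-F. Chen and Y.-M. Zhu: Stochastic approximation procedures with randomly varying truncations. Scientia Sinica Ser. A {\bf 29}, 914-926 (1986)

\smallskip
[6] A. Dembo and Y. Peres: A topological criterion for hypothesis testing. Ann. Statist. {\bf 22}, 106-117 (1994)

\smallskip
[7] R. Deville, G. Godefroy and V. Zizler: Smoothness and Renormings in Banach Spaces. Longman, 1993

\smallskip
[8] Y. Haugazeau: Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes. Th\`ese, Universit\'e de Paris, 1968

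\smallskip
[9] R.C. James: Weak compactness and reflexivity. Israel J. Math. {\bf 2}, 101-119 (1964)

\smallskip
[10] R.L. Karandikar and B.V. Rao: Stochastic approximation in infinite dimensions. arXiv:2402.17258 (2024)

\smallskip
[11] S. Kassing, S. Weissmann and L. D\"oring: Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization. arXiv:2505.11434 (2025)

\smallskip
[12] V.V. Mai and M. Johansson: Stability and convergence of stochastic gradient clipping: beyond Lipschitz continuity and smoothness. arXiv:2102.06489 (2021)

\smallskip
[13] G.J. Minty: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. {\bf 29}, 341-346 (1962)

\smallskip
[14] O. Nevanlinna: An iteration scheme for monotone operators in Hilbert spaces. Preprint No 22, Department of Mathematics, University of Oulu, 1978. (With a postscript: arXiv, December 2021)

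\smallskip
[15] A.I. Perov and V.V. Yurgelas: On the convergence of an iterative process. Zh. Vychisl. Mat. Mat. Fiz. {\bf 17}, 859-870 (1977)

\smallskip
[16] H. Robbins and S. Monro: A stochastic approximation method. Ann. Math. Statist. {\bf 22}, 400-407 (1951)

\smallskip
[17] R.T. Rockafellar: Local boundedness of nonlinear, monotone operators. Michigan Math. J. {\bf 16}, 397-407 (1969)

\smallskip
[18] R.T. Rockafellar: On the maximality of sums of nonlinear monotone operators. Trans. Amer. Math. Soc. {\bf 149}, 75-88 (1970)

\smallskip
[19] M.V. Solodov and B.F. Svaiter: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Programming {\bf 87}, 189-202 (2000)

\end{document}
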